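\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem*{thru}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand\K{\mathbf{K}}
\newcommand\Cp{\mathbf{C}}
\newcommand\CT{\mathbf{CT}}
\newcommand\I{\mathbf{I}}
\newcommand\J{\mathbf{J}}
\newcommand\ch{\mathcal{H}}
\newcommand\N{\mathbb{N}}
\newcommand\BT{\{0,1\}}
\newcommand\lea{<^{+}}
\newcommand\lel{<^{\log}}

\title{Regression and the Halting Information of Pairs of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every finite sample of natural numbers $(x_i,y_i)$ with distinct
inputs $x_i$ is fitted by a total computable function of plain Kolmogorov
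complexity at most $\sum_i\K(y_i|x_i)+J+O(\log J)$, where $J$ is the largest
information that a pair of inputs has with the halting sequence. This
strengthens a theorem of Epstein, which charges for the halting information of
the entire sample, labels included. On samples of two points the bound is
attained up to logarithmic terms, and pairs of inputs cannot be replaced by
single inputs.
\end{abstract}

\section{Introduction}
In regression, a learner receives a sample $S=\{(x_i,y_i)\}_{i=1}^n$ and looks
for a function that sends each input $x_i$ to its label $y_i$. Here inputs and
labels are natural numbers, the inputs are distinct, and the function has to be
total and computable. Occam's razor recommends the consistent function with the
shortest description, so one would like to know how long that description is.
For binary labels, Epstein \cite{Epstein21} bounded it, up to logarithmic terms,
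by $n$ plus the information $\I(S;\ch)$ that the sample has with the halting
sequence. In \cite{Epstein23} he treated arbitrary labels. The notation is
explained in Section~\ref{sec:conv}.

\begin{thru}[\cite{Epstein23}]
Every sample $S$ is consistent with a total computable $f$ such that
$\K(f)\lel\sum_{i=1}^n\K(y_i|x_i)+\I(S;\ch)$.
\end{thru}

In this bound, halting information in the labels can be charged twice, once in
each term. Halting information in the inputs is accumulated over all $n$ of
them. Our main result removes both effects.

\begin{thru}
Let $S$ be a sample, $k=\sum_{i=1}^n\K(y_i|x_i)$, and
$J=\max_{i,i'}\I(\langle x_i,x_{i'}\rangle;\ch)$. Then $S$ is consistent with a
total computable $f$ whose plain and prefix complexities satisfy
\[
\Cp(f)\le k+J+O(\log J),\qquad \K(f)\le k+\K(k)+J+O(\log J).
\]
\end{thru}

The term $J$ does not involve the labels, and it involves only two inputs at a
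time. One always has $J\le\I(S;\ch)+O(\log n)$, so Epstein's theorem follows,
and $J$ can be exponentially smaller than $\I(S;\ch)$
(Remark~\ref{rmk:compare}). The bound on $\Cp(f)$ also has no error term in $k$
or $n$. As a consequence, if the inputs are drawn independently from a
computable distribution, then almost surely a single additive constant serves
for all sample sizes and all labelings (Corollary~\ref{cor:random}).

The other results concern how far this can be improved. For inputs of at most
$\ell$ bits, pairs can be replaced by single inputs at a price of about
$\log\ell$ bits (Theorem~\ref{thr:single}). Samples of two points show that this
price is necessary, and that the bound $k+J$ is attained up to logarithmic terms
(Theorem~\ref{thr:tight}). The term $\K(k)$ in the prefix bound is necessary up
to $O(\log\log k)$ (Proposition~\ref{prp:prefix}). Finally, for each individual
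set of $\ell$-bit inputs we determine the worst case over all labelings with
$\sum_i\K(y_i|x_i)\le k$. The answer is exact up to $O(\log(k+\ell))$ bits and a
shift of $k$ by $O(n+\log(k+\ell))$ (Theorem~\ref{thr:exact}).

For $n=1$ the quantity under study is the total conditional complexity, which
can be much larger than the ordinary one \cite{MMSV10}. Bauwens
\cite[Section 2.2]{Bauwens09} attributes this gap to halting information in the
condition. That idea is his, and we claim no novelty for the case $n=1$ at
logarithmic precision. With several points, one program must also tell the
inputs apart, and it must pay for halting information only once.

As in \cite{Epstein23}, we make functions total with a time limit taken from
Chaitin's $\Omega$. The main step is to let one number specify the time limit,
the label that is slowest to compute, and a hash function on the inputs. For this
we place intervals at the successive approximations of $\Omega$, a device from
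the proof of the Ku\v{c}era--Slaman theorem \cite{KS01,BS12}. The other labels
are encoded with the point sets of Bukh and Chao \cite{BC22}.

\section{Conventions}
\label{sec:conv}
Strings, tuples and other finite objects are identified with natural numbers.
Logarithms are binary, and $O(\log a)$ means $O(\log\max\{a,2\})$. We write
$a\lea b$ for $a\le b+O(1)$, and $a\lel b$ for $a\le b+O(\log b)$. Constants
depend only on the reference machines. The indicator of a statement $A$ is $[A]$.

Let $U$ be an optimal conditional prefix machine, and
$\K(y|x)=\min\{\|p\|:U_x(p)=y\}$. A program that halts in $t$ steps has length at
most $t$. Plain complexity is $\Cp$. The halting sequence is $\ch$, and
$\I(x;\ch)=\K(x)-\K(x|\ch)$. The complexity, plain or prefix, of a computable
function or probability is the least complexity of an index for it in a standard
numbering $\varphi_e$.

A \emph{sample} is a set $S=\{(x_i,y_i)\}_{i=1}^n\subset\N^2$ with $n\ge1$ and
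distinct $x_i$. Its set of inputs is $X$, and its \emph{cost} is
$\sum_i\K(y_i|x_i)$. Each term of the cost is at least $1$. Let $\CT(S)$ be the
least $\Cp(f)$ over total computable $f:\N\to\N$ that are \emph{consistent} with
$S$, meaning that $f(x_i)=y_i$ for all $i$. Put
\[
\J(X)=\max_{x,x'\in X}\I(\langle x,x'\rangle;\ch),\qquad
\J_1(X)=\max_{x\in X}\I(x;\ch).
\]
Since $x=x'$ is allowed, $\J_1(X)\lea\J(X)$.

We use the following standard facts \cite{DH10,LV08}. The chain rule is
$\K(x,y)=\K(x)+\K(y|x,\K(x))+O(1)$. If $\Cp(x)\le M$ with $M\in\N$, then
$\K(x)\lea M+\K(M)$. At most $2^{M-\K(M)+O(1)}$ numbers $x$ have $\K(x)\le M$. By
the coding theorem, if $\mu:\N\to[0,\infty)$ is lower semicomputable relative to
$\ch$ and has a finite sum, then $\K(x|\ch)\le-\log\mu(x)+O_\mu(1)$.

\begin{lmm}[\cite{Epstein22}]
\label{lmm:cons}
If $g$ is partial computable and defined at $x$, then
$\I(g(x);\ch)\lea\I(x;\ch)+\K(g)$.
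\end{lmm}

A \emph{box} is a product of open subintervals of $[0,1]$.

\begin{lmm}[\cite{BC22}]
\label{lmm:box}
There is a constant $c$ such that for all $d\ge3$ and $0<\delta\le1$, some set of
at most $c\,d^2(\log d)/\delta$ points in $[0,1]^d$ meets every box of volume at
least $\delta$.
\end{lmm}

We need an effective form of Lemma~\ref{lmm:box}. A box of volume at least
$2^{-m}$ has all sides at least $2^{-m}$. Removing $\eta=2^{-m}/(4d)$ from both
ends of every side leaves volume at least $(1-\frac1{2d})^d2^{-m}\ge2^{-m-1}$.
So take the set for $\delta=2^{-m-1}$, and move each point by less than $\eta$ to
a rational point of the cube. The result meets every box of volume at least
$2^{-m}$. This property is decidable for finite rational sets, because each
endpoint of a side of a maximal empty box is $0$, $1$, or a coordinate of one of
the points. Exhaustive search therefore computes, from $d\ge3$ and $m\ge0$, a
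list $\mathcal P(d,m)$ of rational points that meets every box of volume at
least $2^{-m}$, with
\begin{equation}
\label{eq:points}
|\mathcal P(d,m)|\le2^{m+\sigma(d)},\qquad \sigma(d)=\lceil3\log d\rceil+c',
\end{equation}
for an integer constant $c'$.

\section{Results}
Let $\Omega$ be the halting probability of $U$ with the empty condition, and let
$\Omega^t<\Omega$ be the part contributed by programs that halt within $t$ steps.
The string $\Omega[j]$ consists of the first $j$ bits of $\Omega$, and
$\Omega_j=2^{-j}\lfloor2^j\Omega\rfloor$. For rational $u<\Omega$ put
\[
\tau(u)=\min\{t:\Omega^t>u\}.
\]
This function is partial computable. The number $\Omega$ is computable from $\ch$
and is Martin-L\"of random \cite{DH10,LV08}. Thus it is irrational,
$j\lea\K(\Omega[j])$, and every nonnegative lower semicomputable function on
$[0,1]$ with a finite integral is finite at $\Omega$.

We start with three elementary lemmas. The second is the modular hashing of
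\cite{FKS84}.

\begin{lmm}
\label{lmm:markov}
If $z$ is drawn from a computable probability $P$ and $s\ge0$, then
$\I(z;\ch)\lea\K(P)+s$ with probability at least $1-2^{-s}$.
\end{lmm}
\begin{proof}
Since $\K(z)\lea\K(P)-\log P(z)$, the expectation of $2^{\I(z;\ch)}$ is at most
$O(2^{\K(P)})\sum_z2^{-\K(z|\ch)}=O(2^{\K(P)})$. Apply Markov's inequality.
\end{proof}

\begin{lmm}
\label{lmm:mod}
Let $b\ge1$. Any $n\ge1$ distinct natural numbers below $2^b$ are distinct modulo
some $q$ with $2\le q\le bn^2+1$.
\end{lmm}
\begin{proof}
The product $D$ of their positive differences is less than $2^{bn^2}$. Use the
classical bound $\mathrm{lcm}(1,\dots,Q)\ge2^{Q-1}$ with $Q=bn^2+1$. It shows
that some $q\le Q$ does not divide $D$. This $q$ is at least $2$ and divides no
difference.
\end{proof}

\begin{lmm}
\label{lmm:slack}
There is a rational $\rho<1$ such that
$\sum\{2^{-\|p\|}:U_x(p)\text{ halts}\}\le\rho$ for all $x$.
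\end{lmm}
\begin{proof}
Suppose the sum exceeds $1-2^{-a}$. Given $x$ and $a$, enumerate halting programs
until their weight exceeds $1-2^{-a}$. By Kraft's inequality no further program of
length at most $a$ halts. The least number $z$ that has not been output satisfies
$a<\K(z|x)\lea\K(a)$. Hence $a$ is bounded independently of $x$.
\end{proof}

Fix this $\rho$, and fix $\epsilon\in(0,1]$ with $2\epsilon\le\log(1/\rho)$.

We now attach a queue to each input $x$. The \emph{list of $x$} consists of the
programs $p$ for which $U_x(p)$ halts, in order of halting time, with ties broken
lexicographically. Let $j\ge1$ and $k\in\N\cup\{\infty\}$. Let $p_1,p_2,\dots$ be
the members of the list that have length at most $k$, and let $t_1,t_2,\dots$ be
their halting times. Define
\[
\beta_0=0,\qquad \alpha_s=\max\{\beta_{s-1},\Omega^{t_s}\},\qquad
\beta_s=\alpha_s+2^{-j-\|p_s\|}.
\]
The interval $(\alpha_s,\beta_s)$ is the \emph{$(j,k)$-slot} of $p_s$ at $x$. We
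call $x$ \emph{$(j,k)$-safe} if $\beta_s<\Omega$ for all $s$. The queue has three
properties.
\begin{enumerate}
\item[(Q1)] The slots at $x$ are disjoint, and their total length is at most
$2^{-j}$. The slots of the programs that halt within $t$ steps can be computed
from $x,j,k,t$.
\item[(Q2)] If $x$ is not $(j,k)$-safe, then $\Omega$ lies in a slot. Indeed, the
first $s$ with $\beta_s>\Omega$ has $\alpha_s<\Omega$.
\item[(Q3)] If $x$ is $(j,k)$-safe and $k'\le k$, then $x$ is $(j,k')$-safe.
Indeed, by induction along the list, deleting programs moves no remaining slot to
the right.
\end{enumerate}

\begin{lmm}
\label{lmm:safe}
If $x$ is not $(j,\infty)$-safe, then $j-\K(j)\lea\I(x;\ch)$.
\end{lmm}
\begin{proof}
Let $V_{x,j}$ be the union of the $(j,\infty)$-slots at $x$. These sets are
uniformly effectively open. For $\omega\in[0,1]$ put
\[
\mu_\omega(x)=\sum_{j\ge1}2^{\,j-\K(j)-\K(x)}[\omega\in V_{x,j}].
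\]
The function $\omega\mapsto\sum_x\mu_\omega(x)$ is lower semicomputable, and by
(Q1) its integral is at most $1$. So $\sum_x\mu_\Omega(x)<\infty$. Also
$\mu_\Omega$ is lower semicomputable relative to $\ch$. If $x$ is not
$(j,\infty)$-safe, then $\Omega\in V_{x,j}$ by (Q2), and the coding theorem gives
$\K(x|\ch)\lea\K(x)+\K(j)-j$.
\end{proof}

The first $j$ bits of $\Omega$ also provide a hash function that separates every
pair with little halting information.

\begin{lmm}
\label{lmm:hash}
There are total functions $h_j:\N\to\{0,\dots,2^j-1\}$, for $j\ge1$, such that one
algorithm computes $h_j(x)$ from $\Omega[j]$ and $x$, and
\[
x\ne x'\text{ and }h_j(x)=h_j(x')\quad\Longrightarrow\quad
j-\K(j)\lea\I(\langle x,x'\rangle;\ch).
\]
\end{lmm}
\begin{proof}
Let $\nu(z)=\sum\{2^{-\|p\|}:U(p)=z\}$, and let $\nu_t(z)$ be the same sum over
programs that halt within $t$ steps. Take $t=\tau(\Omega_j)$. The total mass of
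$\nu-\nu_t$ is $\Omega-\Omega^t<2^{-j}$.

Let $W$ be the finite set of numbers that occur in a pair $\langle x,x'\rangle$ of
positive $\nu_t$-weight. A \emph{collision} of a map is a pair of distinct
arguments with the same value. For a uniformly random map
$W\to\{0,\dots,2^j-1\}$, the expected $\nu_t$-weight of the collisions is at most
$2^{-j}$. Let $h_j$ be the first map for which this weight is at most $2^{-j}$,
extended by $0$ outside $W$. It can be computed from $\Omega[j]$.

The extension adds only collisions of $\nu_t$-weight zero. So the set $E_j$ of all
collisions of $h_j$ has $\nu(E_j)\le2^{1-j}$. Hence
\[
\mu(z)=\sum_{j\ge1}2^{\,j-\K(j)}\nu(z)[z\in E_j]
\]
has sum at most $2$, and it is lower semicomputable relative to $\ch$. Since
$\nu(z)\ge2^{-\K(z)}$, every $z\in E_j$ has $\K(z|\ch)\lea\K(z)+\K(j)-j$.
\end{proof}

The next lemma builds the regression function. A point in the slot of the slowest
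program identifies that program, gives a time limit for the other programs, and
reveals $\Omega[j]$. This is why $j$ is paid only once.

\begin{lmm}
\label{lmm:key}
Let $S$ be a sample of size $n$ and cost $k$ whose inputs are all $(j,k)$-safe.
Suppose $h(x)=\varphi_e(\Omega[j],x)$ is a total function into $\{1,\dots,q\}$,
with $q\ge2$, that is injective on $X$. Then
\[
\CT(S)\le k-2\epsilon n+j+\K(e)+O(\log(jq)).
\]
\end{lmm}
\begin{proof}
For every $x$, give each program $p$ in the list of $x$ an open \emph{code
interval} $A_x(p)$ of length $2^{-\|p\|}/\rho$. These intervals are laid end to
end from $0$, in the order of the list. They are disjoint, and they lie in $[0,1]$
by Lemma~\ref{lmm:slack}.

Let $\pi_i$ be a shortest program for $y_i$ given $x_i$. Number the sample so that
$\pi_n$ has the largest halting time, and call this time $t$. We define a box
$B=B_0\times\dots\times B_q$ and a number $\gamma\in\{0,\dots,q\}$.
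\begin{itemize}
\item If $\Omega^t\le\Omega_j$, put $\gamma=0$ and
$B_0=(\Omega_j,\Omega_j+2^{-j})$. Put $B_{h(x_i)}=A_{x_i}(\pi_i)$ for all $i\le n$.
\item If $\Omega^t>\Omega_j$, put $\gamma=h(x_n)$, and let $B_0$ be the
$(j,k)$-slot of $\pi_n$ at $x_n$. Put $B_{h(x_i)}=A_{x_i}(\pi_i)$ for all $i<n$.
Since $x_n$ is safe, $B_0\subseteq(\Omega^t,\Omega)\subseteq(\Omega_j,\Omega)$.
\end{itemize}
All remaining sides are $(0,1)$. The volume of $B$ is $2^{-j-k}\rho^{-n}$ in the
first case and $2^{-j-k}\rho^{-(n-1)}$ in the second. So
$m=\lceil-\log\mathrm{vol}(B)\rceil$ is a nonnegative integer with
\begin{equation}
\label{eq:m}
m\lea k+j-2\epsilon n,\qquad |k-m|=O(j+n).
\end{equation}
Choose a point $u=(u_0,\dots,u_q)$ of $\mathcal P(q+1,m)$ that lies in $B$.

We construct $f$ from $j,k,e,\gamma,u$. In both cases the first $j$ bits of $u_0$
are $\Omega[j]$, so these data determine $h$. Put $T=\tau(\Omega_j)$ if
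$\gamma=0$, and $T=\tau(u_0)$ otherwise. The argument of $\tau$ is below $\Omega$,
so $T$ is defined. The argument is at least $\Omega^t$, so $T>t$. On input $x$, the
function $f$ does the following.
\begin{enumerate}
\item It finds the finitely many programs that halt on $x$ within $T$ steps. It
computes their code intervals, and the $(j,k)$-slots of those of length at most
$k$.
\item If $h(x)=\gamma$, it selects the program whose slot contains $u_0$.
Otherwise it selects the program whose code interval contains $u_{h(x)}$.
\item It returns $U_x(p)$ for the selected program $p$, or $0$ if there is none.
\end{enumerate}
This function is total. On input $x_i$ it selects $\pi_i$, because $T>t$, $u\in B$,
and $h$ is injective on $X$. So $f$ is consistent with $S$.

To describe $f$, write self-delimiting codes for $j$, $q$, $\gamma$, the signed
integer $k-m$, and $e$. Since $n\le q$, this takes $\K(e)+O(\log(jq))$ bits by
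\eqref{eq:m}. Then write the position of $u$ in $\mathcal P(q+1,m)$ in exactly
$m+\sigma(q+1)$ bits, which \eqref{eq:points} allows. A plain decoder obtains $m$
from the length of this last field. It then obtains $k$, $u$, and an index for
$f$. Thus $\Cp(f)\le m+\K(e)+O(\log(jq))$, and \eqref{eq:m} finishes the proof.
\end{proof}

\begin{thr}
\label{thr:main}
Let $S$ be a sample of size $n$ and cost $k$, and let $J=\J(X)$. There is a total
computable $f$ consistent with $S$ such that
\[
\Cp(f)\le k-\epsilon n+J+O(\log J),\qquad \K(f)\le k+\K(k)+J+O(\log J).
\]
\end{thr}
\begin{proof}
Since $\K(j)=O(\log j)$, we can choose a positive integer $j=J+O(\log J)$ for which
$j-\K(j)-J$ exceeds any prescribed constant. Recall that $\J_1(X)\lea J$. If the
constant is large enough, then every input is $(j,k)$-safe by
Lemma~\ref{lmm:safe} and (Q3), and $h_j$ is injective on $X$ by
Lemma~\ref{lmm:hash}.

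By Lemma~\ref{lmm:mod} there is $q\le jn^2+1$ such that $h(x)=1+(h_j(x)\bmod q)$ is
injective on $X$. This function has the form $\varphi_e(\Omega[j],x)$ with
$\K(e)=O(\log q)$. Lemma~\ref{lmm:key} gives a consistent total $f$ with
\[
\Cp(f)\le k-2\epsilon n+j+O(\log j)+O(\log n).
\]
The last term is at most $\epsilon n+O(1)$, which proves the first bound. In
particular $\Cp(f)\le k+M$ for a natural number $M=J+O(\log J)$. Hence
$\K(f)\lea k+M+\K(k)+\K(M)$, which proves the second.
\end{proof}

\begin{rmk}
\label{rmk:compare}
A pair of inputs can be computed from $S$ and two indices. So
$\J(X)\le\I(S;\ch)+O(\log n)$ by Lemma~\ref{lmm:cons}. Since $n\le k$,
Theorem~\ref{thr:main} implies the theorem of \cite{Epstein23}.

To separate the two bounds, draw independent uniform $r,r'\in\BT^N$, and take the
inputs
\[
\langle1,r\rangle,\qquad\langle2,r'\rangle,\qquad
\langle3,r\oplus r'\oplus\Omega[N]\rangle.
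\]
Each pair of inputs has a distribution of complexity $O(\log N)$. By
Lemma~\ref{lmm:markov}, some outcome has $\J(X)=O(\log N)$. But the three inputs
together compute $\Omega[N]$. By Lemma~\ref{lmm:cons}, every labeling then has
$\I(S;\ch)\ge N-O(\log N)$.
\end{rmk}

In the following corollary the labels may be chosen by an adversary who knows all
the inputs and the halting sequence.

\begin{cor}
\label{cor:random}
Let $x_1,x_2,\dots$ be pairwise independent with a common computable distribution
$P$ on $\N$. Let $s\in\N$ and $D=\K(P)+s$. With probability at least $1-2^{-s}$ the
following holds. For every $n$ and all labels $y_1,\dots,y_n$ that agree on
repeated inputs, there is a total computable $f$ with $f(x_i)=y_i$ for $i\le n$ and
\[
\Cp(f)\le\sum_{i=1}^n\K(y_i|x_i)+D+O(\log D).
\]
\end{cor}
\begin{proof}
The distribution of each pair $\langle x_i,x_{i'}\rangle$ has complexity at most
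$\K(P)+O(1)$. Apply Lemma~\ref{lmm:markov} to it with failure probability
$2^{-s}/(2ii')^2$. These probabilities sum to less than $2^{-s}$. If no pair fails,
then $\J(\{x_1,\dots,x_n\})\lea D+4\log n$ for all $n$. Delete repeated points and
apply Theorem~\ref{thr:main}. Each deleted point contributes at least
$1\ge\epsilon$ to the sum, so
\[
\Cp(f)\le\sum_{i=1}^n\K(y_i|x_i)-\epsilon n+D+O(\log D)+O(\log n).
\]
The term $-\epsilon n$ absorbs the term $O(\log n)$.
\end{proof}

When the inputs are not too long, they can be separated without
Lemma~\ref{lmm:hash}, and then only single inputs matter.

\begin{thr}
\label{thr:single}
Let $S$ be a sample of cost $k$ with inputs below $2^\ell$, where $\ell\ge2$, and
let $J_1=\J_1(X)$. Then
\[
\CT(S)\le k+J_1+\log\ell+O(\log J_1)+O(\log\log\ell).
\]
\end{thr}
\begin{proof}
By Lemma~\ref{lmm:safe} and (Q3), all inputs are $(j,k)$-safe for some
$j=J_1+O(\log J_1)$. Two applications of Lemma~\ref{lmm:mod} give
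$q_1\le\ell n^2+1$ and $q\le\lceil\log q_1\rceil n^2+1$ such that
$h(x)=1+((x\bmod q_1)\bmod q)$ is injective on $X$. This function has an index $e$
with
\[
\K(e)\lea\K(q_1)+\K(q)\le\log\ell+O(\log\log\ell)+O(\log n).
\]
Apply Lemma~\ref{lmm:key}, and absorb $O(\log n)$ into $-2\epsilon n$.
\end{proof}

We turn to lower bounds. Pairs of exponentially long inputs that no simple total
function separates appear in \cite{Epstein21}. The next construction also controls
their halting information and the cost of the labels. It cuts an enumeration into
blocks, as is usual in algorithmic statistics \cite{VS17}.

\begin{thr}
\label{thr:tight}
For all $k,a,b\in\N$ there is a sample $S$ of two points, with inputs below
$2^\ell$ for $\ell=2^{k+b}+a+4$, such that the following hold up to additive terms
$O(\log(k+a+b))$:
\[
\mathrm{cost}(S)\le k,\qquad\J_1(X)\le a,\qquad\J(X)\le a+b,\qquad
\CT(S)\ge k+a+b.
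\]
\end{thr}
\begin{proof}
Put $M=k+a+b$, $L=2^{k+b}+3$, and $w=\langle\Omega[a],k,b\rangle$. For $r\in\BT^L$,
let $x(r)<2^\ell$ be the number with binary expansion $1\,\Omega[a]\,r$.

Let $G$ be the set of finite tables $g:\BT^L\to\N$ with $\K(g|w)<k+b$. It has fewer
than $2^{k+b}$ members, and it can be enumerated given $w$. Let $G_0$ consist of
the first $2^k\lfloor|G|/2^k\rfloor$ members. Then $|G\setminus G_0|<2^k$. The set
$G_0$ can be computed from $w$ and the number $\lfloor|G|/2^k\rfloor<2^b$.

Call $r$ and $r'$ equivalent if $[g(r)=0]=[g(r')=0]$ for all $g\in G_0$. There are
at most $2^{|G_0|}\le2^L/8$ classes. Draw $r_1$ uniformly from $\BT^L$, and draw
$r_2$ uniformly from the class of $r_1$. The probability that $r_1=r_2$ is the
number of classes divided by $2^L$, so it is at most $1/8$.

Both $r_1$ and $r_2$ are uniform. So each $x_i=x(r_i)$ has a distribution of
complexity at most $a+O(\log M)$. The pair $\langle x_1,x_2\rangle$ has a
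distribution of complexity at most $a+b+O(\log M)$. Apply Lemma~\ref{lmm:markov}
with $s=2$ to $x_1$, to $x_2$, and to the pair. Since $\frac18+\frac34<1$, there is
an outcome $X=\{x_1,x_2\}$ with
\[
r_1\ne r_2,\qquad\J_1(X)\le a+O(\log M),\qquad\J(X)\le a+b+O(\log M).
\]
Among the $2^k$ numbers $\tau(\Omega_a)+1,\dots,\tau(\Omega_a)+2^k$, choose $y_1$
different from $g(r_1)$ for every $g\in G\setminus G_0$. Put $y_2=0$. Since $x_1$
contains $\Omega[a]$, the cost is at most $k+O(\log M)$.

Let $f$ be total, computable, and consistent with this sample, and let
$g(r)=f(x(r))$. The table $g$ is not in $G_0$, because $r_1$ and $r_2$ are
equivalent while $g(r_1)\ne0=g(r_2)$. It is not in $G\setminus G_0$, by the choice
of $y_1$. Hence $\K(g|w)\ge k+b$.

From $k,a,b$ and an index for $f$ we can compute $t=\max_{x<2^\ell}f(x)$. Since
$t\ge\tau(\Omega_a)$, we have $\Omega_a<\Omega^t<\Omega$. So the first $a$ bits of
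$\Omega^t$ are $\Omega[a]$, and with them we can compute $g$. By the chain rule,
\[
\K(f)\ge\K(\Omega[a],g)-O(\log M)\ge\K(\Omega[a])+\K(g|w)-O(\log M)
\ge M-O(\log M).
\]
If $\Cp(f)\le M$, then $\K(f)\le\Cp(f)+O(\log M)$. So in any case
$\Cp(f)\ge M-O(\log M)$.
\end{proof}

Thus the sum $k+J$ in Theorem~\ref{thr:main} is attained for all values of its two
terms, up to logarithmic error. Taking $k=0$ shows the same for the sum
$J_1+\log\ell$ in Theorem~\ref{thr:single}. Taking $k=a=0$ gives samples whose cost
and $\J_1(X)$ are $O(\log b)$, while $\CT(S)\ge b-O(\log b)$. So
Theorem~\ref{thr:main} becomes false if $\J$ is replaced by $\J_1$, even if the
bound is multiplied by a constant.

The prefix complexity of a program that maps $x$ to $y$ can exceed $\K(y|x)$ by an
unbounded amount \cite[Proposition 4]{BaS18}. The following form of this
observation accounts for the term $\K(k)$ in Theorem~\ref{thr:main}.

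\begin{prp}
\label{prp:prefix}
There are samples of one point, with arbitrarily large cost $k$ and with
$\J(X)=O(\log\log k)$, for which every consistent total computable $f$ has
$\K(f)\ge k+\K(k)-O(\log\log k)$.
\end{prp}
\begin{proof}
Let $\ell$ be large. By counting and Lemma~\ref{lmm:markov}, some
$x\in[2^\ell,2^{\ell+1})$ has $\K(x)\ge\ell-2$ and $\J(\{x\})=O(\log\ell)$. For
$0\le s\le\ell$ we have $\K(x+s)\ge\ell-O(\log\ell)$. So at most
$2^{x+s-\ell+O(\log\ell)}$ functions have $\K(f)\le x+s$. For a suitable
$s=\ell-O(\log\ell)$ this number is less than $2^x$. Choose $y<2^x$ that is not the
value at $x$ of any of these functions, and take the sample $\{(x,y)\}$.

Its cost satisfies $k=\K(y|x)\lea x$. The constant function $y$ has prefix
complexity at most $k+O(\ell)$, so $k\ge x-O(\ell)$. Hence $\log k=\ell+O(1)$ and
$\K(k)\le\ell+O(\log\ell)$. Every consistent $f$ therefore has
$\K(f)>x+s\ge k+\K(k)-O(\log\ell)$.
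\end{proof}

The lower bounds above use specially chosen inputs. We finish by finding the worst
case for an arbitrary finite set of inputs. Define
\[
\Gamma_X(k)=\max\{N:\K(\Omega[N]\,|\,x)\le k\text{ for some }x\in X\},
\]
with $\max\emptyset=0$. This is the number of bits of $\Omega$ that a program of at
most $k$ bits can print from one input.

\begin{thr}
\label{thr:exact}
There is a constant $c$ with the following property. Let $n,k,\ell\ge1$, let $X$ be
a set of $n$ numbers below $2^\ell$, and put $\lambda=\lceil c\log(k+\ell)\rceil$.
\begin{enumerate}
\item[(a)] Every sample $S$ with inputs $X$ and cost at most $k$ has
$\CT(S)\le\Gamma_X(k+\lambda)+\lambda$.
\item[(b)] Some sample $S$ with inputs $X$ and cost at most $k+cn$ has
$\CT(S)\ge\Gamma_X(k)-\lambda$.
\end{enumerate}
\end{thr}
\begin{proof}
The constants implicit below do not depend on $c$. From
$N\lea\K(\Omega[N])\lea\K(\Omega[N]\,|\,x)+\K(x)$ we get
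\begin{equation}
\label{eq:gamma}
\Gamma_X(a)\lea a+2\ell\qquad\text{for all }a\in\N.
\end{equation}

(a) Put $N=\Gamma_X(k+\lambda)+1$. By \eqref{eq:gamma}, $N=O(c(k+\ell))$. So each
term $O(\log(N+\ell))$ below is at most $\lambda-1$ once $c$ is large. For large
$c$ we also have $\K(\Omega[k]\,|\,x)\le k+\lambda$, so $j=N-k$ is positive.

Suppose some $x\in X$ is not $(j,k)$-safe. The $(j,k)$-slot of a program $p$ has
length $2^{k-\|p\|}2^{-N}$, with $\|p\|\le k$. It therefore meets at most
$2^{k-\|p\|+1}$ dyadic intervals of length $2^{-N}$. By Kraft's inequality, all the
slots at $x$ together meet at most $2^{k+1}$ such intervals. These intervals can be
enumerated from $x,j,k$, and by (Q2) one of them contains $\Omega$. Hence
\[
\K(\Omega[N]\,|\,x)\le k+O(\log N)\le k+\lambda,
\]
which contradicts $N>\Gamma_X(k+\lambda)$.

So all inputs are $(j,k)$-safe. By (Q3) this remains true with the cost of $S$ in
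place of $k$. Apply Lemma~\ref{lmm:key} with $h(x)=1+(x\bmod q)$, where
$q\le\ell n^2+1$ comes from Lemma~\ref{lmm:mod}. Since $n\le k<N$,
\[
\CT(S)\le k+j+O(\log(N+\ell))\le\Gamma_X(k+\lambda)+\lambda.
\]

(b) Put $N=\Gamma_X(k)$. If $N=0$, label every input by $0$. Otherwise take
$x\in X$ with $\K(\Omega[N]\,|\,x)\le k$. Label $x$ by $\tau(\Omega_N)$, and label
the other inputs by $0$. The cost is at most $k+O(n)$. If $f$ is total, computable,
and consistent, then $t=\max_{z<2^\ell}f(z)$ is at least $\tau(\Omega_N)$. So the
first $N$ bits of $\Omega^t$ are $\Omega[N]$, and
\[
N\lea\K(\Omega[N])\le\K(f)+O(\log(N+\ell)).
\]
If $\Cp(f)\le N$, then $\K(f)\le\Cp(f)+O(\log N)$. So in any case
$\Cp(f)\ge N-O(\log(N+\ell))$. By \eqref{eq:gamma}, this is at least $N-\lambda$ for
large $c$.
\end{proof}

\begin{thebibliography}{MMSV10}

\bibitem[Bau09]{Bauwens09}
B.~Bauwens. Influence tests I: ideal composite hypothesis tests, and causal
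semimeasures. arXiv:0912.2688, 2009.

\bibitem[BaS18]{BaS18}
B.~Bauwens and A.~Shen. Information distance revisited. arXiv:1807.11087, 2018.

\bibitem[BiS12]{BS12}
L.~Bienvenu and A.~Shen. Random semicomputable reals revisited. In
\emph{Computation, Physics and Beyond}. Springer, 2012.

\bibitem[BC22]{BC22}
B.~Bukh and T.-W.~Chao. Empty axis-parallel boxes. \emph{International Mathematics
Research Notices}, 2022.

\bibitem[DH10]{DH10}
R.~Downey and D.~Hirschfeldt. \emph{Algorithmic Randomness and Complexity}.
Springer, 2010.

\bibitem[Eps21]{Epstein21}
S.~Epstein. All sampling methods produce outliers. \emph{IEEE Transactions on
Information Theory}, 67(11):7568--7578, 2021. See also arXiv:1304.3872.

\bibitem[Eps22]{Epstein22}
S.~Epstein. The outlier theorem revisited. arXiv:2203.08733, 2022.

\bibitem[Eps23]{Epstein23}
S.~Epstein. Regression and algorithmic information theory. arXiv:2304.07825, 2023.

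\bibitem[FKS84]{FKS84}
M.~Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$
worst case access time. \emph{Journal of the ACM}, 31(3):538--544, 1984.

\bibitem[KS01]{KS01}
A.~Ku\v{c}era and T.~Slaman. Randomness and recursive enumerability. \emph{SIAM
Journal on Computing}, 31(1):199--211, 2001.

\bibitem[LV08]{LV08}
M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its
Applications}. Springer, third edition, 2008.

\bibitem[MMSV10]{MMSV10}
An.~Muchnik, I.~Mezhirov, A.~Shen, and N.~Vereshchagin. Game interpretation of
Kolmogorov complexity. arXiv:1003.4712, 2010.

\bibitem[VS17]{VS17}
N.~Vereshchagin and A.~Shen. Algorithmic statistics: forty years later. In
\emph{Computability and Complexity}. Springer, 2017.

\end{thebibliography}
\end{document}
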